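# Over-relaxed decomposition methods for quadratic programs over Cartesian product sets: a converse to Young's theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Young's theorem shows that over-relaxation speeds up the Gauss–Seidel method by the square root of the condition number when the blocks of variables are coupled according to a bipartite graph (Property A). This paper proves a worst-case converse for strongly convex quadratic programs over products of closed convex sets. Let $\mu$ be the modulus of strong convexity relative to the block diagonal of the Hessian. For every fixed non-bipartite coupling graph and all small $\mu$ and $\varepsilon$, there is a problem on which projected block over-relaxation needs at least of the order of $\mu^{-1}\log(1/\varepsilon)$ steps to reach the relative accuracy $\varepsilon$. This holds for every ordering of the blocks and every sequence of relaxation parameters in $[0,2]$, even when they are chosen with knowledge of the solution. The feasible sets may be taken to be boxes or simplices. The bound is attained, while the optimal order for bipartite graphs is $\mu^{-1/2}\log(1/\varepsilon)$. An upper bound in terms of the circular chromatic number connects the two cases.

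**Keywords:** Cartesian product sets, decomposition, cost approximation, successive over-relaxation, Property A, lower complexity bounds

## 1. Introduction

One reason for solving the subproblems of a decomposition method in sequence is that longer steps can then be taken. Patriksson [14] quantifies this for the class of cost approximation algorithms: the range of admissible step lengths is widest in the sequential algorithm, and it narrows as parallelism and asynchronism are introduced. His analysis also leaves much freedom in the order of the subproblems. It does not say how much can be gained by using these two freedoms as well as possible.

In one classical case the gain is very large. For a positive definite linear system with Property A, a suitable ordering and a step length close to two reduce the number of Gauss–Seidel iterations to roughly its square root [19, 2]. Property A is a restrictive condition on the sparsity pattern. It is natural to hope that it could be dispensed with by using several colours, repeated updates, varying parameters or adaptive rules. We show that, for constrained problems, no such device restores the guarantee on any pattern that lacks Property A.

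### 1.1. The problem under study

Let $\mathcal C=\{1,\dots,m\}$ and $X=\prod_{i\in\mathcal C}X_i$, where each $X_i\subseteq\Re^{n_i}$ is nonempty, closed and convex. We consider the problem

[QP]
$$\underset{x\in X}{\text{minimize}}\ f(x)=\tfrac12x^{\rm T}Ax+b^{\rm T}x,$$

where $A$ is symmetric and positive definite, with blocks $A_{ij}$. Its solution is $x^*$, and $f^*=f(x^*)$.

Let $\mathcal G$ be a graph on the node set $\mathcal C$, and let $0<\mu\le1$. The class $\mathcal P(\mathcal G,\mu)$ consists of the problems [QP], with blocks of any dimension, for which

$$A_{ij}=0\ \text{ if $i\ne j$ are not adjacent in }\mathcal G,\qquad A\succeq\mu\,{\rm diag}(A_{11},\dots,A_{mm}).\tag{1}$$

We call $\mathcal G$ the *coupling graph*. The block form of *Property A* is the statement that $\mathcal G$ is bipartite.

### 1.2. The over-relaxed sequential algorithm

We study the sequential algorithm of [14, Sec. 2] with the cost approximating mappings $\Phi_i=A_{ii}/\gamma$. It is summarized in Table 1, where $P_i$ denotes projection onto $X_i$ in the norm defined by $A_{ii}$.

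*Table 1.* One step of the over-relaxed sequential algorithm

1. (*Selection*): Given $x\in X$, choose $i\in\mathcal C$ and $\gamma,\ell\in[0,2]$ such that $\omega:=\gamma\ell\le2$.
2. (*Subproblem*): Compute $\bar x_i=P_i(x_i-\gamma A_{ii}^{-1}\nabla_if(x))$.
3. (*Update*): Replace $x_i$ by $x_i+\ell(\bar x_i-x_i)$. The value of $\ell$ must be such that this point lies in $X_i$.

The choice $\gamma=\ell=1$ gives the Gauss–Seidel method. With $\ell=1$ we obtain the block form of Cryer's projected successive over-relaxation (SOR) [6]. With $\gamma=1$, an exact block minimization is followed by a feasible extrapolation, as in [5].

A *run* is any sequence $x^0,x^1,\dots$ generated by such steps. No rule for selecting $(i,\gamma,\ell)$ is assumed. The selection may change at every step, and it may depend on the data, on the history and on $x^*$.

Both (1) and the algorithm are invariant under invertible affine changes of variables within the blocks. We may therefore assume that $A_{ii}=I$, so that the projections are Euclidean. For $\gamma>0$, the projection inequality then shows that the new point $x^+$ satisfies

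$$f(x^+)-f(x)\le-\ell\,(1/\gamma-\ell/2)\,\|\bar x_i-x_i\|^2\le0.\tag{2}$$

The condition $\omega\le2$ is the limit of the range permitted by the relaxation rule (Rule R) of [14]. Beyond it, a nonzero unconstrained step increases $f$.

### 1.3. Scope and preview

Our main result is Theorem 1. If $\mathcal G$ contains an odd cycle and $\mu$ is small, then for every $T$ there are a problem in $\mathcal P(\mathcal G,\mu)$ and a starting point such that *every* run satisfies

$$f(x^T)-f^*\ge\tfrac12e^{-C\mu T}\,[f(x^0)-f^*].$$

Here $C$ depends only on the length of the cycle. Together with upper bounds, this determines the optimal worst-case complexity for every coupling graph, up to factors that depend on the graph (Theorem 4).

Earlier work beyond Property A mostly identifies special matrices for which SOR remains fast. Examples are Kahan's results for Stieltjes matrices (see [16, Chap. 4]) and the analysis of multicolour orderings for difference stencils [1]. Our theorem concerns the worst case over a pattern, and does not conflict with these. General linear convergence results are given in [10, 14, 13], and lower bounds for cyclic orders in [15, 8]. Block methods that store additional iterates can be accelerated [12, 3, 9], but they lie outside Table 1. We know of no earlier lower bound that covers all orderings and parameters on every non-bipartite pattern.

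Section 2 analyzes a linear iteration on an odd cycle, and contains the central argument. Section 3 turns it into a lower bound for [QP]. Section 4 supplies the upper bounds, and Section 5 discusses the limits of the results.

## 2. A linear iteration on an odd cycle

In this section and the next, $k\ge3$ is odd and the indices of the cycle are taken modulo $k$. The letter $C$ and the symbol $O(\cdot)$ stand for constants that depend only on $k$, unless a subscript indicates otherwise.

### 2.1. The model iteration

Let $\mathcal H$ be a complex Euclidean space of any finite dimension, and let $\langle\cdot,\cdot\rangle$ be the real part of the inner product on $\mathcal H^k$. A vector in $\mathcal H^k$ is called *constant* if its $k$ components are equal. Put

$$p=\tfrac12\Big(1+{\rm i}\tan\frac{\pi}{2k}\Big),\qquad\text{so that}\qquad p+\bar p=1,\quad(\bar p/p)^k=-1,\tag{3}$$

and define

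$$(Ny)_i=p\,y_{i+1}+\bar p\,y_{i-1},\qquad L=I-N,\qquad(By)_i=y_{i+1}-y_{i-1}.$$

The Hermitian circulant $N$ has the eigenvalues $\cos(\frac{2\pi l}k+\frac\pi{2k})/\cos\frac\pi{2k}$, $l=0,\dots,k-1$. Hence $\|N\|\le2$, $L\succeq0$, and the null space of $L$ consists of the constant vectors. Since $B$ vanishes on these, we can fix $\alpha>0$, depending only on $k$, such that $4\alpha^2B^*B\preceq L$. Then

$$|\alpha\langle w,By\rangle|\le\tfrac14\big(\langle y,Ly\rangle+\|w\|^2\big).\tag{4}$$

For $y,w\in\mathcal H^k$, define an energy and two residuals by

$$E=\tfrac12\langle y,Ly\rangle+\alpha\langle w,By\rangle+\tfrac32\|w\|^2,\qquad g=Ly+\alpha B^*w,\qquad r=w+\tfrac\alpha3By.$$

By (4), $E$ is equivalent, up to constant factors, to $\langle y,Ly\rangle+\|w\|^2$.

**Definition 1** (Model step) *A model step on block $i$, with force $F\in\mathcal H^k$, is the update*

$$y_i^+=y_i-\omega(g_i+F_i),\qquad w_i^+=w_i-\sigma r_i,$$

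*all other components being unchanged. The parameters satisfy $0\le\omega\le2$ and $0\le\sigma\le6/5$, and $\sigma\ge3/5$ whenever $\omega\ge1$. The step is* long *if $\omega\ge1$, and* short *otherwise.*

Thus $y$ may be fully over-relaxed, while $w$ is always damped. Since $L_{ii}=I$ and $B_{ii}=0$, expanding $E$ gives

$$E^+-E=-D-\langle F,y^+-y\rangle,\tag{5}$$

where the *dissipation* is

$$D=\tfrac12\omega(2-\omega)\|g_i+F_i\|^2+\tfrac32\sigma(2-\sigma)\|r_i\|^2\ge0.$$

### 2.2. Motion along the null space

Over-relaxation is effective when the iterates can travel along flat directions with little dissipation. The next lemma shows that no sequence of model steps does so.

**LEMMA 1** (Displacement requires dissipation) *Consider $T$ model steps with arbitrary blocks, parameters and forces $F^t$. There are constant vectors $z^0,\dots,z^T$ such that*

$$\|y^t-z^t\|\le C\sqrt{E_t}\quad(0\le t\le T),\qquad\sum_{t<T}\|z^{t+1}-z^t\|\le C\sum_{t<T}\big(\sqrt{D_t}+\|F^t\|\big).\tag{6}$$

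**Proof:** Write $\eta_t=\sqrt{D_t}+\|F^t\|$.

(i) *A change of variables.* With $L^\dagger$ denoting the pseudo-inverse, let

$$q=y+\alpha L^\dagger B^*w,\qquad\lambda=\alpha BL^\dagger B^*w-\tfrac3\alpha w,\qquad d_j=q_{j+1}-q_j.$$

The range of $B^*$ lies in that of $L$, so $g=Lq$. Moreover, $Bq=\lambda+(3/\alpha)r$. Since $\alpha^2BL^\dagger B^*\preceq I/4$, the map $w\mapsto\lambda$ is invertible. Consequently the three seminorms

$$\rho:=\big(\langle q,Lq\rangle+\|\lambda\|^2\big)^{1/2},\qquad\|d\|+\|\lambda\|,\qquad\sqrt E$$

are equivalent, and $y-q=O(\rho)$.

In every step, $\sigma\|r_i\|$ and $\min\{\omega,2-\omega\}\|g_i+F_i\|$ are $O(\sqrt D)$. In a long step, $\|r_i\|=O(\sqrt D)$ as well. Hence $\lambda^+=\lambda+O(\eta_t)$ always holds, and a short step gives $q^+=q+O(\eta_t)$. A long step on block $i$ changes the other components of $q$ by $O(\eta_t)$, and it satisfies

$$q_i^+=q_i-2(Lq)_i+O(\eta_t),\qquad q_{i+1}-q_{i-1}=\lambda_i+O(\eta_t).\tag{7}$$

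The reflection $q_i\mapsto q_i-2(Lq)_i$ preserves $\langle q,Lq\rangle$. Therefore $\rho^+=\rho+O(\eta_t)$ in every step.

(ii) *Each edge evolves on its own.* To the edge $j$, which joins the blocks $j$ and $j+1$, attach the vector $\zeta_j=(q_j,q_{j+1},\lambda_j,\lambda_{j+1})$. Define two linear involutions of $\mathcal H^4$, each of which changes one component:

$$U:\ q_j\mapsto2q_{j+1}-q_j-2\bar p\lambda_j,\qquad V:\ q_{j+1}\mapsto2q_j-q_{j+1}+2p\lambda_{j+1}.$$

Use the second relation in (7) to eliminate from the first the neighbour that lies outside the edge. Since $p+\bar p=1$, we find that, up to an error $O(\eta_t)$:

- a long step on block $j$ applies $U$ to $\zeta_j$;
- a long step on block $j+1$ applies $V$ to $\zeta_j$;
- every other step leaves $\zeta_j$ unchanged.

The two maps act on $d_j$ by

$$U:\ d_j\mapsto2\bar p\lambda_j-d_j,\qquad V:\ d_j\mapsto2p\lambda_{j+1}-d_j.\tag{8}$$

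Fix a starting time $a$. Let $W_j(t)$ be the word in $U$ and $V$ applied to edge $j$ between the times $a$ and $t$, reduced by cancelling $UU$ and $VV$. Its length changes by at most one in each step. As long as the length has not exceeded $n$, the word and its inverse have norm $O_n(1)$, and so

$$W_j(t+1)^{-1}\zeta_j^{t+1}-W_j(t)^{-1}\zeta_j^t=O_n(\eta_t),\qquad\zeta_j^t=W_j(t)\zeta_j^a+O_n\Big(\sum_{a\le s<t}\eta_s\Big).\tag{9}$$

(iii) *Windows.* Let $\nu$ be a positive integer, to be fixed below. A window that opens at time $a$ *closes* at the first time $b$ by which each of the $k$ words has had length $2\nu$ at least once. Put $\eta=\sum_{a\le t<b}\eta_t$. We claim that, for a suitable $\nu$ depending only on $k$, every closed window satisfies

$$\rho_b=O(\eta).\tag{10}$$

By (i), $\rho_t=\rho_b+O(\eta)$ and $\lambda^t=\lambda^b+O(\eta)$ throughout the window.

When $W_j$ first has length $2\nu$, it equals $(VU)^{\pm\nu}$. By (8), this map adds $\pm2\nu(p\lambda_{j+1}-\bar p\lambda_j)$ to $d_j$. Since $d_j=O(\rho_b+\eta)$ throughout the window, (9) yields

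$$\|p\lambda^a_{j+1}-\bar p\lambda^a_j\|\le C\rho_b/\nu+O_\nu(\eta),\qquad j=1,\dots,k.$$

By (3), the circulant map $\lambda\mapsto(p\lambda_{j+1}-\bar p\lambda_j)_j$ is invertible. Thus

$$\|\lambda^b\|\le C\rho_b/\nu+O_\nu(\eta).\tag{11}$$

Every block $i$ has at least one long step in the window. Immediately after the last of these, (7) gives $d_{i-1}+d_i=O(\|\lambda^b\|+\eta)$. From then until time $b$, only $V$ is applied to edge $i$, and only $U$ to edge $i-1$. The words started at that time have length at most one. Hence (8) and (9) show that each of $d_{i-1}$ and $d_i$ is preserved up to its sign and an error $O(\|\lambda^b\|+\eta)$. The constant here does not depend on $\nu$.

It follows that $d_i^b=\pm d_{i-1}^b+O(\|\lambda^b\|+\eta)$ for all $i$. Going round the cycle, we obtain signs $s_i\in\{-1,1\}$ with

$$d_i^b=s_id_1^b+O(\|\lambda^b\|+\eta).$$

The vectors $d_i^b$ sum to zero. *Since $k$ is odd*, $|\sum_is_i|\ge1$. Therefore $d_1^b$, and with it $d^b$, is $O(\|\lambda^b\|+\eta)$. Combining this with (11), we find that

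$$\rho_b\le C\rho_b/\nu+O_\nu(\eta),$$

where $C$ is independent of $\nu$. Fixing $\nu\ge2C$ proves (10).

(iv) *Construction of $z^t$.* Open a window at time $0$, and open a new one whenever the preceding one closes. The last window is cut off at time $T$. In each window there is an edge $j$ whose word never has length greater than $2\nu$. In a closed window, take an edge that is last to reach that length. In the last window, take one that does not reach it.

Within the window, let $z^t$ be the constant vector whose components equal the first component of $W_j(t)^{-1}\zeta_j^t$. Both $U$ and $V$ fix all vectors of the form $(v,v,0,0)$. Hence $z^t-q^t=O(\rho_t)$, which gives the first inequality in (6).

By (9), $z^{t+1}-z^t=O(\eta_t)$ within a window. At a closing time $b$ we change to the definition belonging to the new window. This causes an additional jump of size $O(\rho_b)$, which is $O(\eta)$ by (10). Summing over the windows gives the second inequality in (6). ■

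### 2.3. Growth under a weak force

If the iterates could accumulate momentum, a linear force of norm $\delta$ could produce growth at the rate $\sqrt\delta$. Lemma 1 limits the rate to $O(\delta)$. It is important below that the force need not be a gradient.

**LEMMA 2** (Growth estimate) *There is a $\delta_0>0$, depending only on $k$, with the following property. Let $G$ be a linear operator on $\mathcal H^k$ with $\|G\|\le\delta$, where $0<\delta\le\delta_0$. Then any $T$ model steps with the forces $F^t=Gy^t$ satisfy*

$$E_T+\delta\|y^T\|^2\le4e^{C\delta T}\big(E_0+\delta\|y^0\|^2\big).$$

**Proof:** Let $\theta\in(0,1)$, and suppose first that $1\le T\le\theta^2/\delta$. Put

$$M^2=\max_{t\le T}\big(E_t+\delta\|y^t\|^2\big)+\sum_{t<T}D_t.$$

Take $z^t$ from Lemma 1, let $u^t=y^t-z^t$, and let $\Delta$ denote the forward difference in time. Then $\|u^t\|\le CM$, both $\|y^t\|$ and $\|z^t\|$ are at most $CM/\sqrt\delta$, and

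$$\sum_{t<T}\|\Delta z^t\|\le C\big(\sqrt T+T\sqrt\delta\big)M\le C\theta M/\sqrt\delta.\tag{12}$$

For $t\le T$, summation by parts gives

$$\begin{aligned}\sum_{s<t}\langle Gy^s,\Delta y^s\rangle={}&\sum_{s<t}\big[\langle Gy^s,\Delta z^s\rangle+\langle Gu^s,\Delta u^s\rangle-\langle G\Delta z^s,u^{s+1}\rangle\big]\\&+\langle Gz^t,u^t\rangle-\langle Gz^0,u^0\rangle.\end{aligned}$$

The absolute value of the right-hand side is at most $C(\theta+\delta T+\sqrt\delta)M^2\le C\theta M^2$. By (5),

$$E_t+\sum_{s<t}D_s\le E_0+C\theta M^2.$$

From (12) and the bound on $u^t$ we also have $\sqrt\delta\,\|y^t-y^0\|\le C\theta M$, so that $\delta\|y^t\|^2\le\delta\|y^0\|^2+C\theta M^2$. Hence

$$M^2\le2\big(E_0+\delta\|y^0\|^2\big)+C\theta M^2.$$

Fix $\theta$ such that $C\theta\le1/2$, and let $\delta_0=\theta^2$. We have shown that $E+\delta\|y\|^2$ grows by a factor of at most four over any interval of at most $\lfloor\theta^2/\delta\rfloor$ steps. A general horizon $T$ is covered by at most $1+2\delta T/\theta^2$ such intervals. ■

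## 3. Sequential algorithms on non-bipartite graphs

### 3.1. A chain of weakly coupled cycles

Let $\mathcal H=\mathbb C^J$, $J\ge2$. Let $H$ be the symmetric tridiagonal matrix of order $J$ with the diagonal $(5,\dots,5,4)$ and the off-diagonal entries $-2$, and let $\xi=(2^{-1},\dots,2^{-J})^{\rm T}$. Then

$$I\preceq H\preceq9I,\qquad H\xi=2e_1,\qquad\xi^{\rm T}H\xi=1.$$

We let $H$ act on each of the $k$ components of $y$. It then commutes with $N$ and $L$.

**LEMMA 3** (Slow decay in the model) *There is a $\mu_0\in(0,1/18]$, depending only on $k$, with the following property. For $0<\mu\le\mu_0$ and $T\ge1$, there is a $J\le C(1+\mu T)$ such that any $T$ model steps with the forces $F^t=\mu NHy^t$, started from $y^0=(\xi,\dots,\xi)$ and $w^0=0$, satisfy*

$$\langle y^T,Hy^T\rangle\ge0.9\,k\,e^{-C\mu T}.$$

**Proof:** Let $\Lambda={\rm diag}(4,4^2,\dots,4^J)$ and $s=1/100$. Add a coordinate with index $0$, and define vectors in $\mathbb C^{J+1}$ by

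$$\hat y_i=(s,\ \Lambda(y_i-\xi)),\qquad\hat w_i=(0,\ \Lambda w_i).$$

Since $L$ and $B$ vanish on constant vectors, $(\hat y,\hat w)$ performs model steps with the same blocks and parameters. Since $\Lambda H\xi=8e_1$, its force is $\mu N\hat H\hat y$, where

$$\hat H=\begin{pmatrix}0&0\\(8/s)e_1&\Lambda H\Lambda^{-1}\end{pmatrix},\qquad\|\hat H\|\le814.$$

Lemma 2 applies with $\delta=2000\mu$ if $\mu_0$ is small enough. The initial energy is zero, so

$$\|\hat y^T\|\le2s\sqrt k\,a,\qquad a:=e^{C_1\mu T},$$

where $C_1$ depends on $k$ but not on $J$. Choose $J=\max\{2,\lceil\log_2a\rceil\}$.

If $a\le2$, then $\|y^T-y^0\|\le s\sqrt k$. In the norm defined by $H$, the vector $y^0$ has length $\sqrt k$, and $y^T-y^0$ has length at most $3s\sqrt k$. Hence $\langle y^T,Hy^T\rangle\ge0.97^2k$.

If $a>2$, then $a\le2^J\le a^2$. The last coordinates of the $k$ components of $y^0$ form a vector of norm $2^{-J}\sqrt k$. This vector has moved by at most $4^{-J}2s\sqrt k\,a\le2s\,2^{-J}\sqrt k$. Therefore $\|y^T\|\ge0.98\sqrt k/a^2$.

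In both cases, $\langle y^T,Hy^T\rangle\ge0.9\,k\,a^{-4}$. ■

The tridiagonal chain is borrowed from the classical lower bounds for gradient methods [11, Sec. 2.1], and conjugation by exponential weights is the device of Combes and Thomas [4]. In the classical argument, information advances by one link of the chain per step. Here it effectively advances by only $O(\mu)$ links per step.

### 3.2. The lower bound

The algorithm uses the same parameters for all variables of a block, whereas the model damps $w$. We obtain the damping from a constraint, by pressing $w$ against the surface of a large ball.

**THEOREM 1** (No acceleration in the presence of an odd cycle) *Let $\mathcal G$ contain a cycle of odd length $k$. There are positive constants $C$ and $\mu_0$, depending only on $k$, such that the following holds. For every $\mu\in(0,\mu_0]$ and every integer $T\ge1$, there are a problem in $\mathcal P(\mathcal G,\mu)$, with blocks of dimension at most $C(1+\mu T)$, and a point $x^0\in X\setminus\{x^*\}$, such that every run of the algorithm in Table 1 from $x^0$ satisfies*

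$$f(x^T)-f^*\ge\tfrac12e^{-C\mu T}\,[f(x^0)-f^*].\tag{13}$$

**Proof:** A block outside the cycle is given the set $[-1,1]$, the separate cost $x_i^2/2$ and the starting value $0$. It never moves, and we ignore it.

Take $J$ from Lemma 3, and let $R$ be large. On the cycle, let $x_i=(y_i,w_i,h_i)\in\mathbb C^J\times\mathbb C^J\times\Re$, a real space of dimension $4J+1$. Define

$$X_i=\{x_i\mid\|w_i\|^2+(h_i+R)^2\le R^2\},$$

$$f(x)=\tfrac12\langle y,(L+\mu NH)y\rangle+\alpha\langle w,By\rangle+\tfrac12\|w\|^2+\tfrac12\|h\|^2-2R\sum_ih_i.$$

The Hessian has identity diagonal blocks, and it couples only neighbours on the cycle. Since $\mu H\preceq I/2$,

$$L+\mu NH=L(I-\mu H)+\mu H\succeq\tfrac12L+\mu H.$$

Together with (4), this gives, for all $x$,

$$f(x)\ge\tfrac\mu2\langle y,Hy\rangle+\tfrac14\|w\|^2+\tfrac12\|h\|^2-2R\sum_ih_i.\tag{14}$$

The linear terms on the two sides agree, so the problem belongs to $\mathcal P(\mathcal G,\mu)$. Since $h_i\le0$ on $X_i$, we have $x^*=0$ and $f^*=0$.

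Let $x_i^0=(\xi,0,0)$, so that $f(x^0)=\mu k/2$. By (2) and (14), every iterate of every run satisfies

$$\|x\|\le\sqrt k,\qquad h=O(1/R).$$

We show that each step changes $(y,w)$ as a model step with the force $F=\mu NHy$ does, up to an error $O(R^{-2})$. The variable $y_i$ is unconstrained, and $\nabla_yf=g+F$. Its update is therefore exactly that of the model, with $\omega=\gamma\ell$.

The gradient with respect to $(w_i,h_i)$ is $(3r_i-2w_i,\ h_i-2R)$. Relative to the centre of the ball, the point to be projected is

$$v=\big((1+2\gamma)w_i-3\gamma r_i,\ \ (1+2\gamma)R+(1-\gamma)h_i\big).$$

The projection multiplies $v$ by $\min\{1,R/\|v\|\}=(1+2\gamma)^{-1}+O(R^{-2})$. A step with $\gamma=0$ does nothing, so let $\gamma>0$. There are three cases.

(a) Let $\ell\le1$. Then $w_i^+=w_i-\sigma r_i+O(R^{-2})$ with $\sigma=3\gamma\ell/(1+2\gamma)$. Since $\gamma\le2$, we have $3\omega/5\le\sigma\le6/5$, as Definition 1 requires.

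(b) Let $\ell>1$ and $\|v\|<R$. Then $h_i^+=h_i+\omega(2R-h_i)$, and feasibility forces $\omega=O(R^{-2})$. Thus $w_i^+=w_i+O(R^{-2})$. The step is short for large $R$, and we take $\sigma=0$.

(c) Let $\ell>1$ and $\|v\|\ge R$. The projection lies on the sphere, and no extrapolation beyond it is feasible unless it equals $(w_i,h_i)$. Hence $w_i^+=w_i$, and the negative gradient is a multiple $\kappa$ of the outward normal $(w_i,h_i+R)$. The last coordinate gives $\kappa=(2R-h_i)/(R+h_i)=2+O(R^{-2})$. The other coordinates give $3r_i=(2-\kappa)w_i=O(R^{-2})$. We take $\sigma=1$.

The model steps are linear maps with uniformly bounded norms. After $T$ steps, each run is therefore within $O_T(R^{-2})$ of a model trajectory with the same starting point, and the constant is the same for all runs. For sufficiently large $R$, Lemma 3 and (14) give

$$f(x^T)\ge\tfrac\mu2\langle y^T,Hy^T\rangle\ge0.8\,e^{-C\mu T}f(x^0).\tag{15}$$

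This proves (13). ■

*Remark.* For a fixed relative accuracy, the dimension of the problem stays bounded as $\mu\to0$. The problem is also fixed before the run is chosen, so (13) holds for every realization of a randomized rule.

The closest earlier bound of this kind that we know is due to Narayanan [20]. He shows that averaging on a network by convex pairwise updates is slow across a sparse cut. Such updates are relaxation steps, with $\omega\in[0,2]$, for a least squares problem in the link variables. His argument rests on a maximum principle, and the coupling graph contains triangles as soon as the network has a node of degree three. Lemma 1 needs neither a maximum principle nor triangles.

### 3.3. Boxes and simplices

The two examples of product sets emphasized in [14] are boxes and the route flow simplices of traffic assignment. The lower bound holds for both kinds of sets.

**THEOREM 2** (Polyhedral feasible sets) *If the bound on the block dimensions is dropped, then the sets $X_i$ in Theorem 1 may all be taken to be boxes, or all to be simplices. The blocks $A_{ii}$ are then in general not diagonal.*

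**Proof:** In the problem just constructed, add the constraints $\|y_i\|\le R'$. For large $R'$ they affect no step, because the iterates, and hence the points to be projected, are bounded. Each $X_i$ on the cycle is now a product of two Euclidean balls. The other sets are intervals already.

Such a product is a limit, in the Hausdorff distance $d_H$, of polytopes, and these are affine images of simplices. It is also a limit of affine images of boxes. Indeed, the support function of a ball centred at the origin is a multiple of $u\mapsto\int|u^{\rm T}v|\,dv$, taken over the unit sphere, and the Riemann sums are support functions of finite sums of segments.

In either case, write the approximating set as $c+MS$, where $S$ is a full-dimensional box or simplex and $M$ has full row rank. Complete $M$ to an invertible matrix by adding arbitrarily small rows. This gives sets $X_i^n$, each an invertible affine image of a box or a simplex, with $d_H(X_i^n,X_i\times\{0\})\to0$.

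Add to $f$ half the squared norm of the new coordinates, and start at the feasible point nearest to $(x^0,0)$. These problems belong to $\mathcal P(\mathcal G,\mu)$. Their initial and optimal values converge to $f(x^0)$ and $f^*$.

Suppose that, for infinitely many $n$, some run violates (13). Pass to a subsequence along which the $T$ indices are constant and the $T$ pairs $(\gamma,\ell)$ converge. For compact convex sets $K$ and $K'$, adding the two projection inequalities gives

$$\|P_Ku-P_{K'}u\|^2\le d_H(K,K')\,[{\rm dist}(u,K)+{\rm dist}(u,K')].$$

By induction on the steps, the iterates converge to a run for the original problem, the new coordinates tending to zero. Feasibility is preserved in the limit. The limiting run contradicts (15), since $0.8>1/2$.

Thus (13) holds for all large $n$. An affine change of variables in each block turns $X_i^n$ into a box or a simplex. ■

## 4. Cyclic algorithms on bipartite and nearly bipartite graphs

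### 4.1. The cyclic algorithm

We now take $\ell=1$ and a constant $\gamma=\omega$, and update the blocks in the order $1,\dots,m$. One such pass is a *sweep*. As before, $A_{ii}=I$. Let $K$ be the skew-symmetric matrix with the blocks $K_{ij}=\frac12{\rm sign}(i-j)A_{ij}$.

**LEMMA 4** (Rate of the cyclic algorithm) *Let $\mu I\preceq A\preceq aI$. Suppose that $K=ZA-AZ^{\rm T}+Q$, where $\|Z\|\le2$ and $\|Q\|\le\beta$. Put $\tau=\sqrt\mu+\beta$ and $\omega=2/(1+2\tau)$. Then, from any feasible point, $\lceil72a\tau/\mu\rceil$ sweeps at least halve $f-f^*$.*

**Proof:** Note that $\mu\le1\le a$. Let a sweep take $x$ to $x^+=x+\Delta$, and put $\hat x=x+\Delta/2$. Since $1/\omega=\tau+1/2$, the sum of the $m$ projection inequalities is

$$[\nabla f(\hat x)+\tau\Delta+K\Delta]^{\rm T}(u-x^+)\ge0,\qquad\forall u\in X.\tag{16}$$

The choice $u=x$ gives

$$f(x^+)-f(x)=\nabla f(\hat x)^{\rm T}\Delta\le-\tau\|\Delta\|^2.\tag{17}$$

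Write $e=x-x^*$ and $\hat e=\hat x-x^*$, and define

$$\Gamma=\nabla f(\hat x)^{\rm T}\hat e,\qquad\Psi(x)=\tfrac12[f(x)-f^*]+\tfrac\tau2\|e\|^2+e^{\rm T}ZAe.$$

Over the sweep, the last term of $\Psi$ changes by $\hat e^{\rm T}ZA\Delta+\Delta^{\rm T}ZA\hat e$. The choice $u=x^*$ in (16) therefore gives

$$\Gamma+\Psi(x^+)-\Psi(x)\le2\Delta^{\rm T}ZA\hat e-\hat e^{\rm T}Q\Delta.$$

The optimality of $x^*$ implies that $\Gamma\ge\hat e^{\rm T}A\hat e$. Hence $\|A\hat e\|^2\le a\Gamma$ and $\|\hat e\|^2\le\Gamma/\mu$, and the right-hand side is at most $4\tau\sqrt{a\Gamma/\mu}\,\|\Delta\|$. It follows that

$$\Gamma\le2[\Psi(x)-\Psi(x^+)]+16a(\tau^2/\mu)\|\Delta\|^2.\tag{18}$$

By (17) and convexity,

$$f(x^+)\le\tfrac12[f(x)+f(x^+)]=f(\hat x)+\tfrac18\Delta^{\rm T}A\Delta\le f^*+\Gamma+\tfrac a8\|\Delta\|^2.\tag{19}$$

Let $\phi_n$ be the value of $f-f^*$ after $n$ sweeps. By (17), $\sum\|\Delta\|^2\le\phi_0/\tau$. All iterates satisfy $e^{\rm T}Ae\le2\phi_0$, so the total decrease of $\Psi$ is at most

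$$\big(\tfrac12+\tau/\mu+8\sqrt{a/\mu}\big)\phi_0\le9.5\,a(\tau/\mu)\phi_0.$$

Summing (18) and (19) over $n$ sweeps, and using the monotonicity of $\phi_n$, we obtain $n\phi_n\le36a(\tau/\mu)\phi_0$. ■

### 4.2. Linear convergence under a circular colouring

A *circular $\chi$-colouring* of $\mathcal G$, where $\chi\ge2$ is real, assigns phases $\varphi_i\in[0,1)$ to the nodes such that

$$1/\chi\le|\varphi_i-\varphi_j|\le1-1/\chi$$

for adjacent $i$ and $j$. The least such $\chi$ is the circular chromatic number, introduced by Vince [17]; for its use in scheduling, see [18]. It equals $2$ for bipartite graphs, and $2+2/(k-1)$ for a cycle of odd length $k$.

**THEOREM 3** (Linear convergence on nearly bipartite graphs) *Let $\mathcal G$ have a circular $\chi$-colouring with $2\le\chi\le4$, and order the blocks by increasing phase. There is an $\omega\in(0,2)$, depending only on $\chi$ and $\mu$, such that for every problem in $\mathcal P(\mathcal G,\mu)$ the cyclic algorithm at least halves $f-f^*$ in every*

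$$\Big\lceil C_0\Big(\frac1{\sqrt\mu}+\frac{(\chi-2)^2}{\mu}\Big)\Big\rceil$$

*sweeps. Here $C_0$ is an absolute constant.*

**Proof:** Each quarter of $[0,1)$ contains the phases of an independent set of nodes. Thus $A$ is a positive definite matrix with at most four identity diagonal blocks, and $\|A\|\le4$.

Let $\vartheta=1/2-1/\chi\in[0,1/4]$. For adjacent $i$ and $j$, put

$$s_{ij}=\tfrac12{\rm sign}(i-j)-(\varphi_i-\varphi_j)\in[-\vartheta,\vartheta],$$

and put $s_{ij}=0$ otherwise. For $l\ge1$, let $S_l$ have the blocks $s_{ij}^lA_{ij}$. With $\Theta={\rm diag}(\varphi_iI)$,

$$K=\Theta A-A\Theta+S_1.$$

If $\chi=2$, then $S_1=0$, and Lemma 4 applies with $Z=\Theta$ and $\beta=0$.

Let $\chi>2$ and $n=\lfloor1/(4\vartheta)\rfloor\ge1$. Let $\psi$ be the triangular wave of period $1/n$ that equals $1/2-t$ for $|t-1/2|\le1/(4n)$. Then $\psi(0)=0$, and $s_{ij}=\psi(\varphi_i-\varphi_j)$ for adjacent nodes. The absolute values of the Fourier coefficients of $\psi$ sum to its amplitude, which is $1/(4n)\le2\vartheta$.

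Multiplying the blocks of a matrix by $e^{2\pi{\rm i}l(\varphi_i-\varphi_j)}$ is a unitary similarity. Multiplying them by $\psi(\varphi_i-\varphi_j)$ therefore multiplies the norm by at most $2\vartheta$. Hence $\|S_l\|\le4(2\vartheta)^l$.

Whenever $A_{ij}\ne0$, we have $e^{-4\pi{\rm i}(\varphi_i-\varphi_j)}=e^{4\pi{\rm i}s_{ij}}$. The matrix

$$A+\sum_{l\ge1}\frac{(4\pi{\rm i})^l}{l!}S_l$$

is thus unitarily similar to $A$. Both it and its complex conjugate are positive definite, so that

$$\pm4\pi{\rm i}S_1\preceq A_\beta:=A+\beta I,\qquad\beta:=4(e^{8\pi\vartheta}-1-8\pi\vartheta).$$

The real skew-symmetric matrix $Y=\int_0^\infty e^{-tA_\beta}S_1e^{-tA_\beta}\,dt$ satisfies $YA_\beta+A_\beta Y=S_1$ and $\pm4\pi{\rm i}Y\preceq I/2$. Therefore $\|Y\|\le1/(8\pi)$, and

$$K=(\Theta+Y)A-A(\Theta+Y)^{\rm T}+2\beta Y.$$

Lemma 4 applies with $a=4$. Finally, $\beta$ is at most an absolute constant times $(\chi-2)^2$. ■

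### 4.3. The optimal complexity

Let $T_{\mathcal G}(\mu,\varepsilon)$ be the least $T$ such that, for every problem in $\mathcal P(\mathcal G,\mu)$ and every $x^0\in X$, *some* run of the algorithm in Table 1 achieves $f(x^T)-f^*\le\varepsilon[f(x^0)-f^*]$.

**THEOREM 4** (Property A is necessary and sufficient) *Let $\mathcal G$ have at least one edge. For all sufficiently small $\mu$ and all $\varepsilon\in(0,1/8]$,*

$$T_{\mathcal G}(\mu,\varepsilon)=\begin{cases}\Theta\big(\mu^{-1/2}\log(1/\varepsilon)\big),&\text{if $\mathcal G$ is bipartite},\\[2pt]\Theta\big(\mu^{-1}\log(1/\varepsilon)\big),&\text{otherwise}.\end{cases}$$

*The constants and the threshold for $\mu$ depend only on $\mathcal G$. In both cases, the optimal order is attained by a fixed cyclic ordering and a constant relaxation parameter.*

**Proof:** If $\mathcal G$ is not bipartite, the lower bound follows from Theorem 1. For the upper bound, note that $\|A_{ij}\|\le1$, and apply Lemma 4 with $Z=0$, $Q=K$ and $a=\beta=m$.

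If $\mathcal G$ is bipartite, the upper bound is Theorem 3 with $\chi=2$. The lower bound follows from the usual chain argument [11], which we recall. Assign unconstrained scalars $u_{-n},\dots,u_n$ alternately to two adjacent blocks, and let

$$f=\tfrac12\sum_lu_l^2-\tfrac{1-\mu}2\sum_lu_lu_{l+1}.$$

The other blocks are idle. Let $\mu\le1/18$, $s=\sqrt{1-(1-\mu)^2}\le1/3$ and $q=\sqrt{(1-s)/(1+s)}$, and start from $u_l=q^{|l|}$. The initial gradient vanishes except at $l=0,\pm n$. After $T$ steps, the variables with $T<|l|\le n-T$ are therefore unchanged.

As $n\to\infty$, the initial value of $f$ tends to $s/2$. The contribution of the unchanged variables to the lower bound $\frac\mu2\|u\|^2$ on $f$ tends to $\mu(1-s)q^{2T}/(2s)$. Since $s^2\le2\mu$, the relative error is at least $q^{2T}/4\ge e^{-5\sqrt\mu\,T}/4$ for large $n$. ■

### 4.4. Qualitative analysis

Since Garabedian [7], SOR has been interpreted as a weakly damped wave motion. In these terms, the example of Section 3 combines two effects. The complex coefficient $p$ deflects a motion that is driven by regular sweeps; this is the source of (11). An irregular ordering might compensate for the deflection, but it then moves the constrained variables $w$, which dissipate energy.

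The only sustained motion that escapes both effects has differences $d_i$ that agree up to their signs. On an even cycle, this is the motion produced by the red–black ordering. On an odd cycle it cannot exist, because the differences must sum to zero.

Theorem 3 shows that the obstruction weakens as the cycle becomes longer. If $\mathcal G$ is itself a cycle of odd length $k$, then $O(\mu^{-1/2}+k^{-2}\mu^{-1})$ sweeps halve the error, with an absolute constant. The square root gain thus persists for $\mu\ge k^{-4}$. By Theorem 1 it is lost, under every ordering, as $\mu\to0$ with $k$ fixed.

## 5. Concluding remarks

We have determined how much the free choice of ordering and step lengths is worth in the sequential algorithm of Table 1. For quadratic programs over Cartesian product sets, it improves the worst-case dependence on $\mu$ exactly when the coupling graph is bipartite, and no intermediate exponent occurs. This bears on the choice of partition discussed in [14, Sec. 1.3]: if the sparsity pattern alone is to guarantee the square root gain, the variables must be grouped so that no odd cycle remains.

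The lower bound does not cover steps with $\omega>2$, methods with additional memory, or cost approximating mappings other than those of Table 1. It also uses the constraints in an essential way. We have not been able to decide whether every odd cycle prevents acceleration when $X=\Re^n$. The best dependence of the constant in Theorem 1 on the length of the cycle is likewise open.

## References

1. L. M. Adams and H. F. Jordan, *Is SOR color-blind?*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 490–506.
2. R. J. Arms, L. D. Gates, and B. Zondek, *A method of block iteration*, J. Soc. Indust. Appl. Math., 4 (1956), pp. 220–229.
3. A. Chambolle and T. Pock, *A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions*, SMAI J. Comput. Math., 1 (2015), pp. 29–54.
4. J. M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys., 34 (1973), pp. 251–270.
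5. R. W. Cottle, G. H. Golub, and R. S. Sacher, *On the solution of large, structured linear complementarity problems: the block partitioned case*, Appl. Math. Optim., 4 (1978), pp. 347–363.
6. C. W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM J. Control, 9 (1971), pp. 385–392.
7. P. R. Garabedian, *Estimation of the relaxation factor for small mesh size*, Math. Tables Aids Comput., 10 (1956), pp. 183–185.
8. Y. Kamri, F. Glineur, J. M. Hendrickx, and I. Necoara, *On the worst-case analysis of cyclic block coordinate descent type algorithms*, arXiv:2507.16675, 2025.
9. X. Li, D. Sun, and K.-C. Toh, *A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications*, Math. Programming, 175 (2019), pp. 395–418.
10. Z.-Q. Luo and P. Tseng, *Error bounds and convergence analysis of feasible descent methods: a general approach*, Ann. Oper. Res., 46 (1993), pp. 157–178.
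11. Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, Boston, MA, 2004.
12. Yu. Nesterov, *Efficiency of coordinate descent methods on huge-scale optimization problems*, SIAM J. Optim., 22 (2012), pp. 341–362.
13. P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, Numer. Math., 135 (2017), pp. 1207–1220.
14. M. Patriksson, *Decomposition methods for differentiable optimization problems over Cartesian product sets*, Comput. Optim. Appl., 9 (1998), pp. 5–42.
15. R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, Math. Programming, 185 (2021), pp. 487–520.
16. R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.
17. A. Vince, *Star chromatic number*, J. Graph Theory, 12 (1988), pp. 551–559.
18. H.-G. Yeh and X. Zhu, *Resource-sharing system scheduling and circular chromatic number*, Theoret. Comput. Sci., 332 (2005), pp. 447–460.
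19. D. M. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc., 76 (1954), pp. 92–111.
20. H. Narayanan, *Distributed averaging in the presence of a sparse cut*, arXiv:0803.3642, 2008.
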